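\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\usepackage{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Sph}{\mathbb{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Proof of the Optimality of the 600-Cell Code\\ for the Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that among all codebooks of $120$ equiprobable unit-energy codewords in $\mathbb{R}^4$, the vertices of the regular 600-cell uniquely minimize the decoding error probability in white Gaussian noise, at every noise level. This is the equality case of a simplex bound, which we establish for all four-dimensional spherical codebooks with $M \geq 120$ codewords. The same argument shows that the 600-cell gives the thinnest covering of the 3-sphere by $120$ equal caps, and that the regular 120-cell has the least surface area among convex 4-polytopes of given volume with at most $120$ facets. The proof applies the divergence theorem three times, moving the objective from the decision regions down to their vertices. It needs no computer assistance.
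\end{abstract}

\section{Introduction}

Which arrangement of $M$ unit-energy codewords in $\mathbb{R}^n$ best resists Gaussian noise? Shannon's cone-packing bound~\cite{Shannon1959} pretends that every decision region is a circular cone. Since such cones rarely tile space, the bound rarely identifies an optimal codebook. The natural candidates for exact optimality are the regular polytopes whose facets are simplices. For $n \geq 3$ these are the simplices, the cross-polytopes, the icosahedron and the four-dimensional 600-cell, which has $120$ vertices.

Most of the effort has gone into the simplex, beginning with Balakrishnan~\cite{Balakrishnan1961}. Landau and Slepian~\cite{Landau1966} gave an argument that is valid for $n=3$ but does not extend to all dimensions~\cite{Farber1968}. For $n=3$, the moment theorem of L.~Fejes T\'oth~\cite{FejesToth1964} bounds the performance of $M$ codewords by that of a hypothetical tiling of the sphere with regular triangles, and so settles $M = 4, 6, 12$. Pastore~\cite{Pastore2023} proposed to prove the Weak Simplex Conjecture ($M=n+1$) by optimizing the codewords together with the vertices of the decision regions, and then arguing by mirror symmetry. Mulgund~\cite{Mulgund2026a}, who points out unresolved steps in that argument, proved the conjecture in 2026 through a stochastic comparison of Gaussian maxima; see also~\cite{Su2026,Mulgund2026b}. A version for unions of spherical caps followed~\cite{Caps2026}. These results compare $M$ codewords with a regular simplex, which does not fit into $\mathbb{R}^n$ once $M>n+1$.

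The 600-cell is known to be optimal for criteria that involve only \emph{pairs} of codewords. B\"or\"oczky~\cite{Boroczky1978} proved that it maximizes the minimum distance, by extending the simplex bound of Rogers~\cite{Rogers1958} to the sphere. Cohn and Kumar~\cite{CohnKumar2007} proved that it minimizes every pair potential that is completely monotonic in the squared distance. Pairwise criteria govern the error probability as the noise vanishes (see~\cite{Zlatanov2026}), but at a fixed noise level the whole shape of the decision regions matters. The same is true of the covering problem. There the Euclidean simplex bound is due to Coxeter, Few and Rogers~\cite{CFR1959}, while its spherical analogue is a conjecture~\cite[Ch.~6]{Boroczky2004}.

We prove a simplex bound for decoding, and one for covering, for $n=4$ and every $M \geq 120$. For $M=120$, both are attained by the 600-cell alone. To our knowledge, no codebook with $n \geq 4$ and $M>2n$ was previously known to be optimal at all noise levels. The underlying inequality is a moment theorem on the 3-sphere. Unlike its two-dimensional model, it is proved only for cost functions that obey a growth condition (Definition~\ref{def:adm}), and we do not treat $M<120$.

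From~\cite{Pastore2023} we take the emphasis on the vertices of the decision regions and the idea of concluding by reflections, but we rely on none of its claims. Our decomposition is a signed version of that of Rogers. Signed circumcentric decompositions also appear in~\cite{Hirani2013,EGMN2017}. We outline the argument before giving the details.

\section{Proof sketch}

Let $D(\bm{\theta})$ be the angle between a direction $\bm{\theta}$ and its nearest codeword. The error probability is the average, over the sphere, of an increasing function of $D$. We wish to show that this average is at least the corresponding average over one regular spherical tetrahedron.

For $n=3$ one uses Euler's formula, which limits the average number of sides of a decision region. For $n=4$ there is no useful analogue: a competitor of the 600-cell may have regions with more than twelve faces on average. We therefore do no counting at all.

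Instead, we write the cost as the divergence of a radial vector field in each decision region. This turns the average into an integral over the walls between regions. On each wall we bound the new integrand from below by another divergence, and pass to the edges. A third step takes us to the vertices. A wall, an edge and a vertex are equidistant from two, three and four codewords, so each step involves just one segment, triangle or tetrahedron of codewords.

The fluxes that enter a face are combined with weights equal to the barycentric coordinates of a circumcenter. These weights can be negative, which rules out Jensen's inequality. However, one statistic can be averaged exactly whatever the signs: the variance $v$ of the vertices of a simplex. We therefore use only fields that are \emph{affine in $v$}.

Requiring that nothing be lost on the regular tetrahedron determines the fields, up to one Lagrange multiplier. The loss at each step is then an explicit quadratic expression. We show that the multiplier can be chosen to make all three losses nonnegative. Finally, we extend the fields by an explicit formula to values of $D$ that exceed the circumradius of the regular tetrahedron.

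\section{Formal proof}

Let $\Sph \subset \mathbb{R}^4$ be the unit sphere, which has volume $2\pi^2$. A codebook $\W = (\bm{w}_1,\dotsc,\bm{w}_M)$ consists of $M$ distinct points of $\Sph$. A uniformly chosen codeword $\bm{w}$ is observed as $\bm{w}+\sigma\bm{z}$, where $\bm{z}$ is standard Gaussian. Integrating the largest of the $M$ output densities gives the probability of correct maximum-likelihood decoding,
\begin{equation} \label{eq:Q}
	Q(\W) = \frac{e^{-1/(2\sigma^2)}}{M}\, \mathsf{E}\bigl[ e^{Y/\sigma} \bigr],
	\quad Y = \max_i \langle \bm{w}_i, \bm{z} \rangle .
\end{equation}
Define $D \colon \Sph \to [0,\pi]$ by $\cos D(\bm{\theta}) = \max_i \langle \bm{w}_i, \bm{\theta} \rangle$.

Let $T \subset \Sph$ be a regular spherical tetrahedron with edge length $2r$ and solid angle $\Omega$ at each vertex. A tiling of $\Sph$ by copies of $T$ would have $2\pi\Omega/\vol T$ vertices. For $r=\pi/10$ the tiling exists. It is the 600-cell, and this number is $120$. The number varies continuously and tends to infinity as $r \to 0$. Hence, given $M \geq 120$, we can fix $r \leq \pi/10$ such that
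\begin{equation} \label{eq:M}
	2\pi\Omega = M \vol T ,
\end{equation}
taking $r=\pi/10$ if $M=120$. We put
\begin{equation*}
	K = \sin^2 r < \tfrac{1}{10}.
\end{equation*}
The angular circumradius $R$ of $T$ satisfies $\sin^2 R = \frac32 K$. We write $D_T$ for the angle between a point of $T$ and the nearest vertex of $T$.

\begin{definition} \label{def:adm}
A nondecreasing function $\varphi \colon [0,\pi] \to (-\infty,\infty]$ is \emph{admissible} if it is smooth on $[0,R]$ and $\varphi'(D)/\sin^3(2D)$ is positive and nonincreasing on $[r,R]$.
\end{definition}

\begin{theorem} \label{thm:main}
Let $\W \subset \Sph$ be a codebook with $M \geq 120$ codewords. For every admissible $\varphi$,
\begin{equation} \label{eq:main}
	\frac{1}{2\pi^2} \int_{\Sph} \varphi(D) \ \geq\ \frac{1}{\vol T} \int_T \varphi(D_T).
\end{equation}
Moreover, the covering radius of $\W$ satisfies
\begin{equation} \label{eq:cover}
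	\max_{\Sph} D \geq R .
\end{equation}
For $M=120$, the 600-cell attains equality in both bounds. Up to isometry and relabeling, it is the only codebook to do so in~\eqref{eq:cover}. The same holds for~\eqref{eq:main} if $\varphi(D)>\varphi(R)$ for all $D>R$.
\end{theorem}

Let $Y_T = \lVert \bm{z} \rVert \cos D_T$, where $D_T$ is evaluated at a uniform point of $T$ independent of $\bm{z}$.

\begin{corollary} \label{cor:code}
If $M \geq 120$, then $\mathsf{P}\{Y > t\} \leq \mathsf{P}\{Y_T > t\}$ for all real $t$, and for every $\sigma>0$,
\begin{equation} \label{eq:Qbound}
	Q(\W) \leq \frac{e^{-1/(2\sigma^2)}}{M}\, \mathsf{E}\bigl[ e^{Y_T/\sigma} \bigr].
\end{equation}
For $M=120$ and any $\sigma>0$, equality holds in~\eqref{eq:Qbound} if and only if $\W$ is the vertex set of a regular 600-cell.
\end{corollary}

\begin{corollary} \label{cor:geo}
Among polytopes with at most $120$ vertices, all on $\Sph$, the regular 600-cell uniquely maximizes the mean width. Among convex 4-polytopes of given volume with at most $120$ facets, the regular 120-cell uniquely minimizes the surface area.
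\end{corollary}

\subsection{Geometry of the decision regions}

Until Section~\ref{ssec:assemble} we assume that the origin is interior to $\conv\W$, that is, $D<\pi/2$ everywhere. We use the variables
\begin{equation*}
	x = \frac{\sin^2 D}{K}, \qquad c = \cos D = \sqrt{1-Kx}.
\end{equation*}
Thus $D=r$ and $D=R$ correspond to $x=1$ and $x=\frac32$.

For a $k$-dimensional face $P$ of $\conv\W$, let $\F_P$ be the set of $\bm{\theta} \in \Sph$ for which all vertices of $P$ are nearest codewords. This is the normal cone of $P$ intersected with $\Sph$. It is a spherical polytope of dimension $3-k$, and its facets are the sets $\F_{P'}$ for the $(k{+}1)$-faces $P' \supset P$. For $k=0,1,2,3$ we obtain the decision regions, their walls, their edges and their vertices.

Triangulate the boundary of $\conv\W$ without adding vertices. For a simplex $\tau$ of the triangulation, let
\begin{itemize}
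	\item $|\tau|$ be its Euclidean volume;
	\item $K\rho(\tau)$ be its squared Euclidean circumradius;
	\item $Kv(\tau)$ be the mean squared distance of its vertices from their centroid.
\end{itemize}
Then $0 \leq v \leq \rho$, and $v=\rho$ for segments. For a function $f(x,v,\rho)$ and $k \in \{1,2,3\}$ put
\begin{equation*}
	I_k[f] = k! \sum_{P} \sum_{\tau \subset P} |\tau| \int_{\F_P} f\bigl(x,v(\tau),\rho(\tau)\bigr),
\end{equation*}
where $P$ and $\tau$ both have dimension $k$. For $k=3$ the integral is evaluation at a point.

\begin{lemma} \label{lem:flux}
In each term of $I_k$ we have $x \geq \rho$, with equality if $k=3$. Let $\xi(x,v)$ be affine in $v$, and continuous and piecewise $C^1$ in $x$. Then for $k \in \{1,2\}$,
\begin{equation} \label{eq:flux}
	I_k\bigl[ c\bigl( (3-k)\xi + 2(x-\rho)\partial_x \xi \bigr) \bigr]
	= I_{k+1}\bigl[ \xi(x,\bar v) \bigr],
\end{equation}
where $\bar v = (9v-6\rho)/4$ for triangles and $\bar v = (16v-8\rho)/9$ for tetrahedra.
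\end{lemma}

\begin{IEEEproof}
Let $\bm{o}_P$ be the point of the affine hull of $P$ closest to the origin. It is the circumcenter of $P$ and of every $k$-simplex $\tau \subset P$, so $\lVert \bm{o}_P \rVert^2 = 1-K\rho$. On $\F_P$ we have $c = \langle \bm{o}_P, \bm{\theta} \rangle$. Differentiating within $\F_P$ gives
\begin{equation*}
	\nabla c = \bm{o}_P - c\,\bm{\theta}, \qquad
	\lVert \nabla c \rVert^2 = K(x-\rho),
\end{equation*}
and $\dv \nabla c = -(3-k)c$. This proves the first claim. It also shows that the integrand on the left of~\eqref{eq:flux} is $\dv(-\xi\nabla c)$.

The outer normal of $\F_P$ along $\F_{P'}$ is the unit vector $\bm{n}$ that is parallel to $P'$, orthogonal to $P$, and points from $P$ into $P'$. It is orthogonal to $\bm{\theta}$ and to $\bm{o}_{P'}$. Hence
\begin{equation} \label{eq:h}
	\langle -\nabla c, \bm{n} \rangle = \langle \bm{o}_{P'} - \bm{o}_P, \bm{n} \rangle =: h ,
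\end{equation}
the signed distance from the circumcenter of $P'$ to its facet $P$. The total flux density into $\F_{P'}$ is therefore $k!\sum |\tau|\, h\, \xi(x,v(\tau))$, summed over the $k$-simplices in the boundary of $P'$.

We may instead sum over all facets of all $(k{+}1)$-simplices $\tau' \subset P'$, since interior facets occur twice with opposite values of $h$. Let $\bm{p}_j$ be the vertices of $\tau'$, let $\tau_j$ be the opposite facets, and write $\bm{o}_{P'} = \sum_j \lambda_j \bm{p}_j$ with $\sum_j \lambda_j = 1$. Then $|\tau_j|\, h_j = (k+1)|\tau'|\lambda_j$. Since $\xi$ is affine in $v$, it remains to show that $\sum_j \lambda_j v(\tau_j) = \bar v$.

For a simplex with $m$ vertices, $m^2 K v$ is the sum of the squared edge lengths. Also, $\sum_j \lambda_j \lVert \bm{p}_i - \bm{p}_j \rVert^2 = 2K\rho(\tau')$ for every $i$. Thus
\begin{equation*}
	(k+1)^2 \sum_j \lambda_j v(\tau_j) = (k+2)^2 v(\tau') - 2(k+2)\rho(\tau'),
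\end{equation*}
as required.
\end{IEEEproof}

\subsection{Relaxation to three local inequalities}

Let $\varphi$ be admissible or identically zero. For now, assume also that $\varphi$ is constant on $[R,\pi]$. Given a real multiplier $a$, define
\begin{gather*}
	\ell(D) = \ell_0 + \int_0^D (\varphi(s)-a)\sin^2 s \dd s , \\
	\ell_0 = \frac{1}{4\Omega}\int_T \bigl(a - \varphi(D_T)\bigr), \qquad
	\psi(x) = \frac{\ell(D)}{\sin^3 D \cos D}.
\end{gather*}
Differentiation gives
\begin{equation} \label{eq:ode}
	2x(1-Kx)\psi' + (3-4Kx)\psi = \varphi - a .
\end{equation}
In a decision region, the field $-c\psi\nabla c$ is radial, with outward component $\ell(D)/\sin^2 D$. It has divergence $\varphi-a$ and a source of strength $4\pi\ell_0$ at the codeword. Formula~\eqref{eq:h} also holds for $k=0$, where $h$ is half the length of an edge. So the total flux through the walls is
\begin{align}
	I_1[c\psi] &= \int_\Sph (\varphi(D)-a) + 4\pi M \ell_0 \notag\\
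	&= \int_\Sph \varphi(D) - \frac{2\pi^2}{\vol T}\int_T \varphi(D_T), \label{eq:deficit}
\end{align}
where the second line uses~\eqref{eq:M}.

Let $\xi_1$ and $\xi_2$ be functions as in Lemma~\ref{lem:flux}, and define the losses
\begin{align*}
	G_1 &= \psi - \xi_1 - (x-v)\partial_x\xi_1 , \\
	G_2 &= c^{-1}\xi_1\bigl(x,\tfrac{9v-6\rho}{4}\bigr) - \xi_2 - 2(x-\rho)\partial_x\xi_2 , \\
	G_3 &= \xi_2\bigl(x,\tfrac{16v-8x}{9}\bigr).
\end{align*}
Omitted arguments are $(x,v)$. Applying Lemma~\ref{lem:flux} twice yields
\begin{equation} \label{eq:chain}
	I_1[c\psi] = I_1[cG_1] + \tfrac12 I_2[cG_2] + \tfrac12 I_3[G_3].
\end{equation}
To prove~\eqref{eq:main}, it is thus enough to find $a$, $\xi_1$ and $\xi_2$ such that
\begin{equation} \label{eq:goal}
	G_1, G_2, G_3 \geq 0 \quad \text{whenever } 0 < v \leq \rho \leq x < 1/K .
\end{equation}
The codebook no longer appears in this problem.

\subsection{Fields that are exact for the regular tetrahedron}

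In this subsection $0<x\leq\frac32$, and derivatives at break points are one-sided. Put $L=x-1$ and
\begin{equation*}
	\beta(x) = \int_0^1 (1-s)\,\psi'(1+sL) \dd s \qquad (1 \leq x \leq \tfrac32).
\end{equation*}
On this interval, $\psi(1)+L\beta$ is the mean of $\psi$ over $[1,x]$, and hence $\psi = \psi(1) + (L^2\beta)'$. For $x<1$ put $\beta(x) = \beta(1)c(x)/c(1)$. Define
\begin{equation*}
	B = \frac{\beta}{c}, \quad A = \frac{\psi(1)}{c} + LB, \quad
	\xi_1 = c\bigl(A + B(v-1)\bigr).
\end{equation*}
Substitution gives
\begin{equation} \label{eq:G1}
	G_1 = \bigl[\psi - \psi(1) - (L^2\beta)'\bigr] + \beta'\,(v-1)^2 .
\end{equation}
With $\varepsilon = K/(2c^2) \leq \frac1{17}$ we have $c' = -\varepsilon c$, so
\begin{equation} \label{eq:Aprime}
	A' = B + LB' + \varepsilon\psi(1)/c .
\end{equation}

Next put $e = x-\frac43$ and $x_t = \frac43 + et^2$. We write $\langle\!\langle \cdot \rangle\!\rangle$ for integration over $t\in[0,1]$, with $A$, $B$ and their derivatives evaluated at $x_t$. Define
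\begin{gather*}
	A_2 = \langle\!\langle A \rangle\!\rangle, \qquad
	B_2 = \langle\!\langle (1-t^2)A' + \tfrac34 B \rangle\!\rangle, \\
	\xi_2 = A_2 + B_2\bigl(v-\tfrac43\bigr).
\end{gather*}
Integrating the $t$-derivatives of $tA(x_t)$, $tB(x_t)$ and $t(1-t^2)A'(x_t)$ shows that
\begin{equation} \label{eq:ode2}
	2eA_2' + A_2 = A, \qquad 2eB_2' + B_2 = 2A_2' + \tfrac34 B .
\end{equation}
It follows that
\begin{equation} \label{eq:G2}
	G_2 = (\rho-v)\bigl(2A_2' - \tfrac32 B\bigr) + 2B_2'\bigl(v-\tfrac43\bigr)\bigl(\rho-\tfrac43\bigr).
\end{equation}

The derivation of~\eqref{eq:chain} also applies inside $T$, with its four vertices as codewords. The sources have total strength $4\Omega\ell_0$. There is no flux through the boundary of $T$: the first two fields are tangent to it, and the third vanishes at the centers of the faces. The edges of $T$ have $v=1$ and its triangles have $v=\rho=\frac43$, so $G_1=G_2=0$. Hence $\int_T(\varphi-a)+4\Omega\ell_0$ is a positive multiple of $\xi_2(\frac32,\frac43)$. By the choice of $\ell_0$, for every $a$,
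\begin{equation} \label{eq:zero}
	A_2(\tfrac32) = 0 .
\end{equation}

It remains to determine signs. We consider the conditions
\begin{equation} \label{eq:hyp}
	\psi(1) \geq 0, \qquad \beta \leq 0 \ \text{ on } [1,\tfrac32].
\end{equation}
When $\varphi \equiv 0$, we include in~\eqref{eq:hyp} the requirement $\beta(1)<0$. The following lemma is proved in the Appendix.

\begin{lemma} \label{lem:shape}
Assume~\eqref{eq:hyp}. Then on $(0,\frac32]$:
\begin{enumerate}
	\item[(i)] $\beta'>0$ and $\psi \geq \psi(1) + (L^2\beta)'$;
	\item[(ii)] $B' > 0$ for $x \geq 1$, and $B'=0$ for $x<1$;
	\item[(iii)] $A'' + \frac23 B' \geq 0$;
	\item[(iv)] $B'(x) \leq \frac87 B'(\tilde x)$ whenever $\frac43 \leq \tilde x \leq x \leq \frac32$.
\end{enumerate}
\end{lemma}

We record two consequences of~\eqref{eq:hyp}. First let $x \geq \frac43$, so that $0 \leq e \leq \frac16$. By~\eqref{eq:Aprime}, (ii) and (iv),
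\begin{align*}
	A'(x_t) &\geq B(x_t) + \tfrac13 B'(x_t), \\
	B(x_t) &\geq B(x) - \tfrac{4}{21}(1-t^2)B'(x_t).
\end{align*}
Hence $A'(x_t)>B(x)$. Since $\frac74\cdot\frac4{21}=\frac13$, we also get
\begin{equation*}
	(1-t^2)A'(x_t)+\tfrac34B(x_t) \geq \bigl(\tfrac74-t^2\bigr)B(x).
\end{equation*}
As $A_2' = \langle\!\langle t^2A' \rangle\!\rangle$, integration gives
\begin{equation} \label{eq:lower}
	A_2' > \tfrac13 B, \qquad B_2 \geq \tfrac{17}{12}B \qquad (x \geq \tfrac43).
\end{equation}
Second, let $x=\frac32$. By (iii), $(A'+\frac23B)(x_t)$ is nondecreasing in $t$, so its integral against $1-3t^2$ is nonpositive. This rearranges to
\begin{equation} \label{eq:upper}
	B_2 \leq 2A_2' + \langle\!\langle (2t^2+\tfrac1{12})B \rangle\!\rangle \qquad (x=\tfrac32).
\end{equation}

\begin{lemma} \label{lem:inner}
Let $S = A_2' + \frac89 B_2$. If~\eqref{eq:hyp} holds and $S(\frac32)\leq0$, then~\eqref{eq:goal} holds for $x \leq \frac32$. If moreover $S(\frac32)<0$, then $G_3$ vanishes in this range only for $v=x=\frac32$.
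\end{lemma}

\begin{IEEEproof}
The bound $G_1 \geq 0$ follows from~\eqref{eq:G1} and (i). By (ii) and (iii),
\begin{align*}
	B_2' &= \langle\!\langle t^2\bigl((1-t^2)A'' + \tfrac34B'\bigr) \rangle\!\rangle \geq 0, \\
	S' &= \langle\!\langle t^2\bigl(\tfrac{8+t^2}{9}A'' + \tfrac23B'\bigr) \rangle\!\rangle \geq 0 .
\end{align*}

Suppose $x\leq\frac43$. Then $x_t \geq x$, so $A'(x_t) \geq B(x_t) \geq B(x)$. Hence $2A_2'-\frac32B \geq -\frac56B \geq 0$, and both terms of~\eqref{eq:G2} are nonnegative.

Suppose $x\geq\frac43$. By~\eqref{eq:ode2} and~\eqref{eq:lower},
\begin{equation*}
	2A_2' - \tfrac32B = 2eB_2' + B_2 - \tfrac94B \geq 2eB_2' .
\end{equation*}
The product $(v-\frac43)(\rho-\frac43)$ is negative only when $v<\frac43<\rho$, and then it is at least $-e(\rho-v)$. So again $G_2\geq0$.

At $x=\frac32$, \eqref{eq:upper} and $S \leq 0$ give $B_2 < 2A_2' \leq -\frac{16}{9}B_2$. Thus $B_2(\frac32)<0$, and $B_2<0$ throughout. Now
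\begin{equation*}
	G_3 = U(x) - \tfrac{16}{9}B_2\,(x-v), \quad
	U = A_2 + \tfrac89B_2\bigl(x-\tfrac32\bigr).
\end{equation*}
Here $U(\frac32)=0$ by~\eqref{eq:zero}, and $U' = S + \frac89B_2'\,(x-\frac32) \leq S(\frac32)$. Both claims about $G_3$ follow.
\end{IEEEproof}

\subsection{Choice of the multiplier}

\begin{lemma} \label{lem:mult}
For $\varphi\equiv0$ and $a=1$, the inequalities~\eqref{eq:hyp} hold strictly and $S(\frac32)<0$. For admissible $\varphi$, there is an $a$ such that~\eqref{eq:hyp} holds and $S(\frac32)=0$.
\end{lemma}

\begin{IEEEproof}
Let $\varphi\equiv0$ and $a=1$. Since $\ell_0>0$ and
\begin{equation*}
	\int_0^D \sin^2 s \dd s \leq \frac{\sin^3D}{3\cos D},
\end{equation*}
we have $\psi > -1/(3c^2)$. By~\eqref{eq:ode}, $\psi'<0$ on $(0,\frac32]$, and so $\beta<0$. If $\psi(1)\leq0$, then $A<0$ on $(1,\frac32]$, contrary to~\eqref{eq:zero}. Thus $\psi(1)>0$.

At $x=\frac32$ we have $S = \frac23\langle\!\langle x_tA' + B \rangle\!\rangle$. For any $x \in [1,\frac32]$, the quantity $c\,(xA'+B)$ is the mean of
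\begin{equation*}
	s\psi'(s) + x\varepsilon(x)\psi(s)
\end{equation*}
over $s\in[1,x]$. This expression is negative where $\psi(s)\leq0$. Where $\psi(s)>0$, \eqref{eq:ode} gives $s\psi'(s)<-\psi(s)$, and $x\varepsilon<1$, so it is negative there too. Hence $S(\frac32)<0$.

Now let $\varphi$ be admissible. The functions $\psi$, $\beta$ and $S$ are affine in $a$, and their slopes are the functions just considered. So~\eqref{eq:hyp} and $S(\frac32)\leq0$ hold for large $a$, while $S(\frac32)>0$ for very negative $a$. Take the smallest $a$ for which all these inequalities hold. At least one of them is then an equality somewhere.

By Lemma~\ref{lem:shape}(i), $\beta<0$ on $[1,\frac32)$. So $\psi(1)=0$ would contradict~\eqref{eq:zero}. If $\beta(\frac32)=0$, then $S(\frac32)>0$ by~\eqref{eq:lower}, which is also excluded. Therefore $S(\frac32)=0$.
\end{IEEEproof}

\subsection{Extension beyond the circumradius} \label{ssec:extend}

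Let $\varphi$ be admissible, with $a$ as in Lemma~\ref{lem:mult}. We extend $\xi_1$ and $\xi_2$ so that~\eqref{eq:goal} also holds for $x>\frac32$. A star denotes a value at $x=\frac32$.

The proof of Lemma~\ref{lem:inner} gave $B_{2*}<0$. By~\eqref{eq:ode2}, \eqref{eq:zero} and $S_*=0$, we have $3A_* = A_{2*}' = -\frac89B_{2*} > 0$. Rescale $\varphi$ and $a$ so that
\begin{equation*}
	A_*=1, \qquad A_{2*}'=3, \qquad B_{2*}=-\tfrac{27}{8}.
\end{equation*}
Put $m=-B_*$. We first show that
\begin{equation} \label{eq:data}
	2 \leq m \leq \tfrac{23}{2}, \qquad
	c_*\psi_* \geq c_*^2\bigl(\tfrac m3+1\bigr) + \tfrac14 .
\end{equation}

The bound $m\geq2$ follows from~\eqref{eq:lower}. Let $J = \langle\!\langle t^2(B_*-B) \rangle\!\rangle$ at $x=\frac32$. Since $B_*-B(x_t)$ is nonincreasing in $t$, its integral is at least $3J$. Then~\eqref{eq:upper} gives
\begin{equation} \label{eq:mJ}
	m + 3J \leq \tfrac{25}{2}.
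\end{equation}
By Lemma~\ref{lem:shape}(iii), $A'(x_t) \leq A_*' + \frac23(B_*-B(x_t))$. Integrating against $t^2$ gives $A_*' \geq 9-2J$. By (iv), $J \geq \frac78\cdot\frac1{45}B_*'$, so $\frac12B_*' \leq 26J$. As $\psi(1)/c_* = 1+\frac m2$, formula~\eqref{eq:Aprime} yields
\begin{equation*}
	9-2J \leq -m + 26J + \tfrac1{17}\bigl(1+\tfrac m2\bigr) \leq 26J-1 .
\end{equation*}
Hence $J>\frac13$, and $m\leq\frac{23}2$ by~\eqref{eq:mJ}. Finally, $\psi=(LcA)'$ and~\eqref{eq:mJ} give
\begin{equation*}
	c_*\psi_* = c_*^2\Bigl(1+\frac{A_*'-\varepsilon_*}{2}\Bigr)
	\geq c_*^2\Bigl(\frac{m+4}{3}-\frac1{34}\Bigr).
\end{equation*}
Since $c_*^2\geq\frac{17}{20}$, this proves~\eqref{eq:data}.

For $X=\frac23x\geq1$, define
\begin{gather*}
	\kappa = mX^{-4}, \qquad
	\Lambda = \tfrac{2m}{15}X^{-4} + \bigl(1-\tfrac{2m}{15}\bigr)X^{-23/2}, \\
	\xi_1 = c\Bigl(\Lambda - \kappa\bigl(\tfrac vX-1\bigr)\Bigr), \qquad
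	\xi_2 = \tfrac{27}{8}\Lambda\bigl(\tfrac43-\tfrac vX\bigr).
\end{gather*}
These agree with the earlier fields at $X=1$. We have $X\,\mathrm{d}\Lambda/\mathrm{d}X = \kappa-\frac{23}2\Lambda$. Also, $X^4\Lambda$ lies between $1$ and $\frac{2m}{15}$. Hence $\Lambda>0$ and $2\Lambda \leq \kappa \leq \frac{23}2\Lambda$. We check the three losses in turn.

\emph{The loss $G_3$.} Since $(16v-8x)/9 \leq \frac43X$, we have $G_3\geq0$.

\emph{The loss $G_2$.} Put $y_1=v/X-\frac43$ and $y_2=\rho/X-\frac43$, so that $y_1 \leq y_2 \leq \frac16$. Substitution gives
\begin{equation*}
	G_2 = (y_2-y_1)\bigl(6\Lambda+\tfrac32\kappa\bigr) + \tfrac92\bigl(\tfrac{25}2\Lambda-\kappa\bigr)y_1y_2 .
\end{equation*}
Since $y_1y_2 \geq -\frac16(y_2-y_1)$, we obtain
\begin{equation*}
	G_2 \geq \tfrac94(y_2-y_1)\bigl(\kappa-\tfrac32\Lambda\bigr) \geq 0 .
\end{equation*}

\emph{The loss $G_1$.} Put $y=v/X-1\leq\frac12$. Substitution gives
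\begin{gather*}
	cG_1 = c\psi - c^2Z - \tfrac{Kx}{6}(1-2y)(\kappa y-\Lambda), \\
	Z = \tfrac16(4\kappa-17\Lambda) + \tfrac13(23\Lambda-2\kappa)y - \tfrac{10}3\kappa y^2 .
\end{gather*}
Write $\lambda=X^4\Lambda$. Maximizing over real $y$,
\begin{equation*}
	X^4Z \leq \frac{4m-17\lambda}{6} + \frac{(23\lambda-2m)^2}{120m} \leq \frac m3+1 .
\end{equation*}
By convexity, the last inequality need only be checked at the two extreme values of $\lambda$. At $\lambda=\frac{2m}{15}$ the middle expression is less than $\frac{3m}{10}$. At $\lambda=1$ the inequality reads $(\frac{23}2-m)^2 \leq 10m(\frac{23}2-m)$, which holds by~\eqref{eq:data}. Furthermore, $y(1-2y) \leq \frac18$ and $Kx \leq \frac3{20}X$, so
\begin{equation*}
	\tfrac{Kx}{6}(1-2y)(\kappa y-\Lambda) \leq \tfrac{1}{48}Kx\kappa \leq \tfrac14X^{-3}.
\end{equation*}
Together with~\eqref{eq:data} and $c \leq c_*$, this gives $cG_1 \geq c\psi - c_*\psi_*X^{-3}$.

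Finally, $\varphi(R)\geq a$. Otherwise $\ell$ would be decreasing on $[0,R]$ and positive at $R$, so that $\psi>0$ on $[1,\frac32]$, contrary to~\eqref{eq:zero}. Thus $\ell$ is nondecreasing beyond $R$, which means $c\psi \geq c_*\psi_*X^{-3/2}$. Hence $G_1\geq0$, and~\eqref{eq:goal} is established.

\subsection{Assembling the proof: tiling $\Sph$ with regular tetrahedra} \label{ssec:assemble}

\emph{The bound~\eqref{eq:main}.} Replace $\varphi$ by $\bar\varphi=\min\{\varphi,\varphi(R)\}$. This does not increase the left side, and it leaves the right side unchanged.

Suppose that $D(\bm{\theta})\geq\pi/2$ for some $\bm{\theta}$. Move to $\bm{\theta}$ a codeword that has not been moved before. Since $R<\pi/4$, its cap of radius $R$ is now disjoint from those of all other codewords. The move therefore gains at least as much as it loses, and $\int\bar\varphi(D)$ does not increase. The moved codewords have pairwise nonpositive inner products, so the process stops after at most eight moves. We may thus assume that $D<\pi/2$ everywhere. Then~\eqref{eq:main} follows from~\eqref{eq:deficit}, \eqref{eq:chain} and~\eqref{eq:goal}.

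\emph{The bound~\eqref{eq:cover}.} Suppose that $D\leq R$ everywhere. Take $\varphi\equiv0$ and $a=1$. Only values $x\leq\frac32$ occur, so all losses are nonnegative by Lemmas~\ref{lem:inner} and~\ref{lem:mult}. By~\eqref{eq:deficit}, the left side of~\eqref{eq:chain} is zero, so all its terms vanish. Lemma~\ref{lem:inner} then shows that every tetrahedron of the triangulation has $v=\rho=\frac32$. In particular, $D=R$ at the vertices of the decision regions. This proves~\eqref{eq:cover}.

\emph{Equality.} We continue under the assumption $D \leq R$. By~\eqref{eq:G1} and $\beta'>0$, every edge of $\conv\W$ has $v=1$, that is, angular length $2r$. A closest pair of codewords spans an edge, because its spherical midpoint is strictly farther from all other codewords. So all angles between codewords are at least $2r$. But $v=\frac32$ says that each tetrahedron has the same sum of squared Euclidean edge lengths as $T$. Each is therefore congruent to $T$ after projection onto $\Sph$.

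Adjacent tiles are then mirror images in their common face, so one tile determines the whole tiling. For $r=\pi/10$ it is the 600-cell. Conversely, the 600-cell attains equality in both bounds, since $D=D_T$ on each of its tiles.

If equality holds in~\eqref{eq:main}, then $\int\varphi(D)=\int\bar\varphi(D)$. When $\varphi>\varphi(R)$ beyond $R$, this forces $D\leq R$ everywhere, and the preceding argument applies. Theorem~\ref{thm:main} is proved.

\emph{Corollary~\ref{cor:code}.} For $t \leq 0$ we have $\mathsf{P}\{Y_T>t\}=1$. For $t>0$, apply Theorem~\ref{thm:main} to $\varphi(D)=\mathsf{P}\{\lVert\bm{z}\rVert\cos D\leq t\}$. The density of $\lVert\bm{z}\rVert$ is $\frac12s^3e^{-s^2/2}$. With $u=\sin^2D$, the ratio $\varphi'(D)/\sin^3(2D)$ is therefore a positive multiple of
\begin{equation} \label{eq:ratio}
	\frac{e^{-t^2/(2(1-u))}}{u(1-u)^4}.
\end{equation}
This decreases for $u\leq\frac15$, and $\sin^2R<\frac3{20}$. So $\varphi$ is admissible, and the tail bound follows. For $M=120$ it is strict at every $t>0$ unless $\W$ is the 600-cell. Integrating it against $\sigma^{-1}e^{t/\sigma}$ and using~\eqref{eq:Q} gives~\eqref{eq:Qbound} and its equality case.

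\emph{Corollary~\ref{cor:geo}.} The mean width of $\conv\W$ is twice the average of $\cos D$. The function $\varphi=-\cos D$ is admissible, since $u(1-u)^{3/2}$ increases for $u\leq\frac25$.

For the second claim we use Lindel\"of's theorem~\cite[Sec.~18]{Gruber2007}: among convex polytopes in $\mathbb{R}^4$ with given outer facet normals, exactly those circumscribed about a ball minimize $(\text{surface area})^4/(\text{volume})^3$. For the polytope circumscribed about $\Sph$ with normals $\W$, this quotient is $4^4$ times the volume, and the volume is $\frac14\int_\Sph\cos^{-4}D$. The function $\cos^{-4}D$, taken to be infinite for $D \geq \pi/2$, is admissible, because its ratio is a positive multiple of~\eqref{eq:ratio} with $t=0$.

In both problems, adding a point to $\W$ strictly improves the objective. So we may assume $M=120$ and apply Theorem~\ref{thm:main}. The polytope circumscribed about $\Sph$ at the vertices of the 600-cell is the regular 120-cell. This completes the proof.

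\section{Appendix}

We prove Lemma~\ref{lem:shape}. Put
\begin{gather*}
	\Delta = 2x(1-Kx), \qquad \mu = \mathrm{d}\varphi/\mathrm{d}x \geq 0, \\
	p = (5-8Kx)/\Delta, \qquad q = 4K/\Delta, \qquad \nu = q-p' .
\end{gather*}
Differentiating~\eqref{eq:ode} gives
\begin{equation} \label{eq:second}
	\psi'' + p\psi' - q\psi = \mu/\Delta .
\end{equation}
The right side is a positive constant times $\varphi'(D)/\sin^3(2D)$, so it is nonincreasing on $[1,\frac32]$. With $s=Kx/(1-Kx)\leq\frac3{17}$,
\begin{equation} \label{eq:coef}
	xp = \tfrac52-\tfrac32s > 2, \qquad x^2\nu = \tfrac52+2s+\tfrac32s^2 < 3 .
\end{equation}
Write $b=\beta'$. In Steps 1--3 we take $1\leq x\leq\frac32$, where
\begin{equation} \label{eq:psibeta}
\begin{aligned}
	\psi &= \psi(1)+2L\beta+L^2b, \\
	\psi' &= 2\beta+4Lb+L^2b', \\
	\psi'' &= 6b+6Lb'+L^2b''.
\end{aligned}
\end{equation}

\emph{Step 1: lower bounds on $b$ and $b'$.} Let
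\begin{equation*}
	g = b+\frac{\beta}{2x}, \qquad H = Lb'+\Bigl(4-\frac2x\Bigr)g .
\end{equation*}
From the definitions,
\begin{equation} \label{eq:g}
	Lg' + \frac{7x-3}{2x}\,g = H - \frac{3L\beta}{4x^2}.
\end{equation}
Substituting~\eqref{eq:psibeta} into~\eqref{eq:second} gives
\begin{multline} \label{eq:H}
	\Delta\,(LH)' + \bigl((5-8Kx)L+4(1-Kx)\bigr)H \\
	= \mu + 4K\psi(1) + K(4x+2)Lg \\
	- \Bigl(\frac{x+3}{x^2} - K\bigl(6x+3+\tfrac1x\bigr)\Bigr)\beta .
\end{multline}
The factor multiplying $-\beta$ exceeds $2-13K>0$. At $x=1$ the right side of~\eqref{eq:H} is positive, since $\mu(1)>0$ or $\beta(1)<0$. Hence $H(1)=2g(1)>0$.

As long as $g$ and $H$ are nonnegative, so are the right sides of~\eqref{eq:g} and~\eqref{eq:H}. Both are linear first-order equations, regular for $x>1$. By an integrating factor, neither $g$ nor $H$ can have a first zero. So $g,H>0$ on $[1,\frac32]$. Since $4-\frac2x\leq\frac83$, we conclude that
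\begin{equation} \label{eq:step1}
	b > \frac{|\beta|}{2x}, \qquad Lb'+\tfrac83b \geq \frac{4|\beta|}{3x} \geq \tfrac89|\beta| .
\end{equation}

\emph{Step 2: $b$ is nonincreasing.} Differentiating~\eqref{eq:second} gives
\begin{equation*}
	\psi'''+p\psi''-\nu\psi'-q'\psi \leq 0 .
\end{equation*}
Let $N=Lb''+4b'$. Then $\psi'''=LN'+3N$ and $\psi''=LN+2Lb'+6b$, so the inequality becomes
\begin{multline*}
	LN'+(3+pL)N \leq -\bigl[(2p-\nu L)Lb'+(6p-4\nu L)b\bigr] \\
	+ \bigl[2\nu\beta+q'\psi\bigr].
\end{multline*}
By~\eqref{eq:coef} and $L\leq x/3$, we have $p\geq2\nu L$. By~\eqref{eq:step1}, the first bracket is then at least $\frac23(p-2\nu L)b\geq0$. The second bracket is nonpositive, because $0\leq-q'\leq q\leq\nu$ and $\psi\geq2L\beta\geq2\beta$. Hence $L^3N\exp(\int_1^xp)$ is nonincreasing, and $N\leq0$. Since $(L^4b')'=L^3N$, we obtain $b'\leq0$.

\emph{Step 3: the functions $A$ and $B$.} We have $(1/c)''=3\varepsilon^2/c$, and
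\begin{equation*}
	cB' = b+\varepsilon\beta, \qquad cB'' = b'+2\varepsilon b+3\varepsilon^2\beta .
\end{equation*}
As $\varepsilon\leq\frac1{17}$, \eqref{eq:step1} gives $B'>0$. It also gives
\begin{align*}
	c\bigl(A''+\tfrac23B'\bigr) &= 3\varepsilon^2\psi(1) + c\bigl(LB''+\tfrac83B'\bigr) \\
	&\geq \bigl(\tfrac89-\tfrac83\varepsilon-\tfrac32\varepsilon^2\bigr)|\beta| \geq 0 .
\end{align*}
By Step 2, $B''\leq2\varepsilon B'$. Over an interval of length at most $\frac16$, the function $B'$ therefore grows by a factor of at most $\exp(\frac1{51})<\frac87$. This proves the lemma for $x\geq1$.

\emph{Step 4: the range $x<1$.} By Step 1, $\beta$ is strictly increasing on $[1,\frac32]$, so $\beta(1)<0$. For $x<1$ the function $B$ is constant, $A''=3\varepsilon^2\psi(1)/c\geq0$, and
\begin{equation*}
	0 < b = \frac{K|\beta(1)|}{2c(x)c(1)} \leq \frac{|\beta(1)|}{18}.
\end{equation*}
Since $\psi'(1)=2\beta(1)$, it follows that
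\begin{equation*}
	(L^2\beta)' \leq \psi'(1)L+\tfrac16|\beta(1)|L^2 .
\end{equation*}
Now move to the left from $x=1$. As long as $\psi'<0$, we have $\psi\geq0$, and so $\psi''\geq2|\psi'|$ by~\eqref{eq:second} and~\eqref{eq:coef}. Thus $\psi'$ only becomes more negative, and $\psi''\geq4|\beta(1)|$ on all of $(0,1]$. Therefore
\begin{equation*}
	\psi-\psi(1) \geq \psi'(1)L+2|\beta(1)|L^2 \geq (L^2\beta)' ,
\end{equation*}
which finishes the proof of Lemma~\ref{lem:shape}.

\end{document}
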